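# Naming Strategic Idlers in Collaborative Crowdsourcing: Sharp Thresholds from Group Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Group testing can separate workers from idlers when only the results of teams are observed. Unlike blood samples, however, idlers know their teammates, and can shirk in a pattern that makes honest workers look guilty. We ask how many tasks $K$ such idlers among $N\ge 2K$ participants can spoil before any of them can be safely named. We consider non-adaptive teams of prescribed sizes, with $K$ and the noise rate known, and with the idlers fixed before the teams are drawn. For every $D$, we determine the failure rate above which more than $D$ idlers can be named with, at high probability, no false accusation. No design has a lower threshold, and $O(K\log N)$ random teams come within any fixed $\varepsilon$ of it, even if the idlers see all the teams. Below the first threshold, the best guaranteed chance of pointing at an idler falls in steps $1/2,1/3,\dots$, as far as the population size allows. For large $K$, no noise, and teams that include each participant with probability $1/K$, the first threshold is $(1-1/e)^2\approx 40\%$.

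## Introduction

Tasks such as writing an article are given to teams, and the requester grades only what each team delivers. Ojha and Talukdar (2016) observed that this is group testing: a team containing an idler tends to fail, so overlapping teams reveal who the idlers are. In their model an idler behaves alike in every team and goes unnoticed only by chance. They list this, and the absence of any dependence on teammates, among its limitations.

Removing the assumption changes what can be learned. Suppose the $K$ idlers agree on $K$ honest *decoys*, and an idler shirks exactly when a decoy is on the team. A team then fails if and only if it contains both an idler and a decoy. The results would be the same if the two sets exchanged roles, so no number of tasks lets the requester safely name anyone.

This raises the question we study: **how much damage can idlers do without being named?** We show that the decoy strategy and its variants are optimal, and that the requester can enforce this with the same order of tasks as in ordinary group testing.

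Our contributions, all for non-adaptive teams, are:

- The exact trade-off between the failure rate and the number of idlers that can be safely named, for every law of team sizes. The limit applies to all designs (Theorem 1). It is attained to within any fixed $\varepsilon$ by $O(K\log N)$ random teams, if the idlers are fixed before the draw (Theorem 2).
- A design that attains the same trade-off with expected decoding time $O(N\log N)$, for large $K$ and teams that include each participant with probability $c/K$, where $c$ is fixed (Theorem 3).
- The best guaranteed chance that a single accusation is correct. Between consecutive explicit thresholds it is $1/m$, for each $m$ with $(m+1)K\le N$ (Theorem 4).

We first review related work and set up the model. We then give the limit and the algorithms, and compare them with the earlier column-based method. Proofs are in the Appendix.

## Related Work

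**Subsets of participants.** Eppstein, Goodrich, and Hirschberg (2013) find slackers using teams of two. Sharma and Murthy (2015) find subsets of non-defective items, and Ojha and Talukdar (2016) seek subsets of both classes. Bshouty and Haddad-Zaknoon (2023) and McMorrow and Scarlett (2025) find subsets of defectives with no false positives, the latter at the optimal rate for noiseless tests. In none of these works do the defectives choose when to appear. The selfish agents of Chionas, Kowalski, and Krysta (2023) do choose, but they want to be found.

**Adversarial noise.** Cheraghchi et al. (2011) let an adversary remove each defective from a bounded number of tests. Exact recovery then needs disjunct matrices, whose size is essentially quadratic in $K$. Cheraghchi (2013) recovers a short list containing all defectives from $M=O(K\log N)$ tests with $O(M/K)$ adversarial false negatives. He also shows that a constant fraction of errors forces an ambiguity of $\Omega(K)$ items. We allow any number of false negatives, and determine how many defectives can still be named safely.

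**Traitor tracing.** Tracing schemes (Chor, Fiat, and Naor 1994; Naor and Pinkas 1998; Stinson and Wei 1998) identify one member of a coalition that pools its keys. The closest to our setting are parent-identifying set systems (Collins 2009; Gu et al. 2019), in which the coalition reveals as many keys as one user holds. Yang et al. (2026) trace several colluders when the coalition's full symbol sets are observed. Here the coalition reveals as much as it likes, and we find the sharp threshold as a function of that amount. Making two coalitions produce the same evidence is a standard lower-bound device in this area (Boneh and Shaw 1998).

**Extremal set theory.** Consider a family of $K$-sets with no common element. The number of $g$-sets meeting all its members is at most the number meeting two disjoint $K$-sets; this follows from the shadow theorem of Mörs (1985). It gives our first threshold when there is no noise and all $\binom Ng$ teams are run. Our results need only $O(K\log N)$ teams, although the idlers choose the failures after seeing them. Proposition 2 shows that the extremal statement itself fails for designs this small.

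## Problem Formulation

**Motivating Problem:** An editor assigns articles to teams and publishes the rosters. Some contributors coordinate, and each works on some articles and neglects others. The editor wants to dismiss as many of them as the evidence allows, without dismissing an honest contributor.

**Notations:** The participants are $[N]=\{1,\dots,N\}$. The idlers form a set $I$ with $|I|\le K$, where $1\le K\le N/2$. The others are workers. The set $I$ is fixed first. The requester then draws a participation matrix $X$, whose rows are the teams $G_1,\dots,G_M$. A *design* is any probability law for $X$.

Each task independently fails by accident with probability $q\in[0,1)$. Let $Q$ be the set of such tasks. The idlers see $X$ and $Q$, and choose the set $F$ of failed tasks subject to
$$Q\subseteq F\subseteq Q\cup\{i: G_i\cap I\ne\emptyset\}.$$
We call such an $F$ *admissible* for $I$, and we call $\varphi=|F|/M$ the *failure rate*. The noisy model of Ojha and Talukdar, in which each idler goes unnoticed with probability $u$, is one particular strategy.

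The requester knows $K$ and $q$, observes $F$, and names a set $S$. Her method is *$\eta$-safe* if $\mathbb P(S\not\subseteq I)\le\eta$ for every $I$ and every strategy. Throughout, $\varepsilon,\eta\in(0,1)$ and
$$\ell=\ln(4N/\eta).$$

**Team Sizes:** The nature of the tasks prescribes a law $\nu$ for the team size. A design has *size law $\nu$* if the size of a uniformly chosen row has this law. A *$\nu$-team* is obtained by drawing a size from $\nu$ and then a uniform set of that size.

Let $\rho(k)$ be the probability that a $\nu$-team misses a given set of $k$ participants. Three examples are:

- teams of size exactly $g$, where $\rho(k)=\binom{N-k}{g}/\binom Ng$;
- the Red-CoCo teams of Ojha and Talukdar ($g$ draws with replacement), where $\rho(k)=(1-k/N)^g$;
- their Red-CoBa teams (independent Bernoulli($p$) entries), where $\rho(k)=(1-p)^k$.

For $0\le D\le K$, define the thresholds
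$$a(D)=1-(1-q)\bigl(2\rho(K)-\rho(2K-D)\bigr).\tag{1}$$
They are nondecreasing in $D$. The last one, $a(K)$, is the expected failure rate of $\nu$-teams when $K$ idlers always shirk.

## Naming Sub-Sets of Idlers

### Limits for Every Design

The idlers can trade secrecy for damage. Let $D$ of them always shirk, and let the other $K-D$ hide behind $K-D$ decoys. The resulting failure rate is (1).

**Theorem 1.** *Consider any design with size law $\nu$, with any number of tasks, and any $\eta$-safe method. For every $0\le D\le K$, there are a set of $K$ idlers and a strategy with*
$$\mathbb E\varphi\ge a(D)\qquad\text{and}\qquad \mathbb P(|S|>D)\le2\eta .$$
*In particular, with probability at least $\varepsilon-2\eta$, the failure rate exceeds $a(D)-\varepsilon$ while at most $D$ participants are named.*

To play this strategy, an idler needs only a shared list of names and the rosters of his own teams.

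### Random Teams

**Set Based (SeBa) algorithm** scores sets of participants, because the idlers can manipulate the score of an individual. For $A\subseteq[N]$, let
$$W(A)=\#\{i\notin F: G_i\cap A=\emptyset\}$$
be the number of successful teams with no member in $A$.

The idlers cannot spoil a team that contains none of them. Every set of $s$ workers therefore keeps a predictable number of successes, whatever the idlers do. The algorithm uses a lower estimate $\Psi(s)$ of this number as a penalty.

**Steps involved in SeBa algorithm:** The requester draws $M$ independent $\nu$-teams, observes $F$, and runs Algorithm 1.

> **Algorithm 1** SeBa
>
> **Require:** $X,F,K,q,\rho,\varepsilon,\eta$
>
> 1. For $0\le s\le K$, set $\Psi(s)=(1-\tfrac\varepsilon4)(1-q)M\bigl(\rho(K)-\rho(K+s)\bigr)-2s\ell/\varepsilon$.
> 2. Return a set $S$ that maximizes $W(A)-\Psi(K-|A|)$ over all $A$ with $|A|\le K$.

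**Theorem 2.** *Use $M\ge 8K\ell/\varepsilon^2$ independent $\nu$-teams. For every $I$ with $|I|\le K$, with probability at least $1-\eta$ over $X$ and $Q$, the following hold for all admissible $F$ simultaneously.*

1. *$S\subseteq I$.*
2. *$\varphi\le a(|S|)+\varepsilon$. Hence more than $D$ idlers are named whenever $\varphi>a(D)+\varepsilon$.*
3. *At most $(a(0)+\varepsilon)M$ failed teams contain no member of $S$.*

Theorems 1 and 2 show that $a(D)$ is the exact threshold for naming more than $D$ idlers. One run of SeBa attains all these thresholds, and it needs no model of the idlers' behavior.

The proof shows that deleting the workers from a candidate set always raises its score. This step uses only the teams that contain no idler, so it needs no union bound over strategies. The details are in the Appendix.

### Fast Decoding

SeBa searches over all sets of size at most $K$. **Batched Set Based (Bat-SeBa) algorithm** avoids this search by solving many instances of constant size and taking a vote. The two-level construction follows the pattern of Chor, Fiat, and Naor (1994) and Indyk, Ngo, and Rudra (2010). What needs proof is that the vote preserves the whole curve $a(D)$, even when the idlers treat different batches differently.

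**Steps involved in Bat-SeBa algorithm:** Fix $c>0$ and a small $\gamma>0$, and put
$$b=\lceil c/\gamma^2\rceil,\quad n=\lceil 1/(c\gamma^4)\rceil,\quad B=bn,\quad \kappa=cn,\quad k=\lfloor(1+\gamma)\kappa\rfloor,$$
$$\pi=\kappa/K,\quad M'=\lceil 8k\ln(4B/\gamma^2)/\gamma^2\rceil,\quad R=\lceil K\ell/\gamma^2\rceil,\quad \tau=\gamma\pi R .$$

> **Algorithm 2** Bat-SeBa
>
> **Require:** $N,\ K\ge\kappa,\ q,\ c,\ \gamma,\ \eta$
>
> 1. Form $R$ independent batches. In each, every participant independently joins with probability $\pi$ and is put in one of $B$ buckets uniformly at random.
> 2. In each batch, form $M'$ teams. Each team is the union of an independent uniform set of $b$ buckets.
> 3. Evaluate all $M=RM'$ teams.
> 4. In each batch, run SeBa with the buckets as participants, and with $(B,k,\gamma,\gamma^2)$ in place of $(N,K,\varepsilon,\eta)$. *Mark* the buckets it returns.
> 5. Return the set $S$ of participants who are in a marked bucket in at least $\tau$ batches.

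**Theorem 3.** *Fix $c>0$ and $\varepsilon$. There are $\gamma$ and $K_0$, depending only on $c$ and $\varepsilon$, such that the following holds for $K\ge K_0$. Each team of Bat-SeBa is distributed as a Bernoulli($c/K$) team. The algorithm uses $O(K\ell)$ tasks and decodes in expected time $O(N\ell)$, with constants depending only on $c$ and $\varepsilon$. For every $I$ with $|I|\le K$, with probability at least $1-\eta$, every admissible $F$ gives*
$$S\subseteq I\qquad\text{and}\qquad\varphi\le a(|S|)+\varepsilon .$$

The decoding time has the same order as the expected number of ones in $X$.

## Pointing at a Single Idler

Below $a(0)$, no safe naming can be guaranteed. The requester may still choose one participant for an audit, and we ask how likely that participant is to be an idler.

For $mK\le N$, the probability that a $\nu$-team meets each of $m$ disjoint $K$-sets is
$$h_m=\sum_{i=0}^m(-1)^i\binom mi\rho(iK).$$
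Put $\beta_m=q+(1-q)h_m$. Then $\beta_1=a(K)$ and $\beta_2=a(0)$. For Bernoulli teams, $h_m=(1-\rho(K))^m$.

With $m-1$ disjoint sets of decoys, the idlers reach failure rate $\beta_m$ and hold the requester to a chance of $1/m$. One might expect overlapping sets of decoys to interpolate between these values. Theorem 4 shows that they do not.

**Steps involved in Point algorithm:** Given $m\ge1$ and $\varepsilon<1/m$, put
$$T=\Bigl\lceil\frac{\ln(4m/\varepsilon)}{m\varepsilon}\Bigr\rceil,\qquad L=(m+1)T,\qquad \zeta=\frac{\varepsilon}{4L}.$$

> **Algorithm 3** Point
>
> **Require:** $X,F,K,q,\rho,\zeta$
>
> 1. Call $A$ *plausible* if $|A|\le K$ and $W(A)\ge M\bigl((1-q)\rho(|A|)-\zeta\bigr)$.
> 2. Find a probability distribution $x$ on $[N]$ that maximizes the minimum of $x(A)$ over plausible $A$. If no set is plausible, take any $x$.
> 3. Point at a participant drawn from $x$.

**Theorem 4.** *Let $m\ge1$, $(m+1)K\le N$ and $\varepsilon<1/m$.*

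*(a) Consider any design with size law $\nu$ and any rule that points at one participant. There are a set of $K$ idlers and a strategy such that the event $\varphi>\beta_m-\varepsilon$ has probability at least $\varepsilon$, and conditionally on it the rule points at an idler with probability at most $1/m$.*

*(b) Use $M\ge16L^2K\ell/\varepsilon^2$ independent $\nu$-teams. With probability at least $1-\eta$ over $X$ and $Q$, the following holds for all $I$ with $|I|\le K$ and all admissible $F$: if $\varphi>\beta_{m+1}+\varepsilon$, then $x(I)\ge 1/m-\varepsilon$.*

Thus the best guaranteed chance is $1/m$ throughout the interval $(\beta_{m+1},\beta_m)$. Since $L=O(\varepsilon^{-1}\log(2/\varepsilon))$, the number of tasks is again $O(K\ell)$ for fixed $\varepsilon$.

For (b), we suppose that no good $x$ exists. The minimax theorem and sampling, as in Lipton and Young (1994), then produce a few plausible sets with little overlap. A branching argument bounds the fraction of teams that can meet them all.

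## Illustration and Comparison

The numbers in this section are values of the formulas above. We ran no simulations.

**Q1 How large are the thresholds?** Take $q=0$, Bernoulli($1/K$) teams and $K\to\infty$. Then $a(xK)\to1-2/e+e^{x-2}$ and $\beta_m\to(1-1/e)^m$.

| Failure rate above | What the requester can guarantee |
|---|---|
| 0.160 | point at an idler with chance about 1/3 |
| 0.253 | point at an idler with chance about 1/2 |
| 0.400 | safely name some idlers |
| 0.488 | safely name half of the idlers |
| 0.551 | safely name three quarters of the idlers |

Idlers who always shirk produce a failure rate of about $0.632$.

**Q2 Does the column-based method already reach them?** It does not. Let $Y$ be the indicator vector of $F$. Red-CoBa gives participant $j$ the score $\sum_i X_{ij}(1-Y_i-\psi Y_i)$, for a parameter $\psi\ge0$, and names the lowest scorers.

**Proposition 1.** *Let $q=0$, $\psi\ge0$ and $\varepsilon<0.1$, and use independent Bernoulli($1/K$) teams. If $K$ and $M/(K\ell)$ are large enough in terms of $\varepsilon$, then $K$ idlers have a strategy with the following property. With probability at least $1-\eta$, we have $\varphi\ge\frac12-\varepsilon$, and the $\lfloor\varepsilon K/4\rfloor$ lowest scores all belong to workers.*

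At a failure rate near $1/2$, SeBa with the same kind of teams names at least about 55% of the idlers, and no worker.

**Q3 Can we use fewer tasks, or a fixed matrix?** Suppose $I$ is a uniform $K$-set whose members always shirk. A given $D$-set lies in $I$ with probability at most $(K/N)^D$, and there are $2^M$ possible results. Naming $D$ idlers correctly with probability $1/2$ therefore needs $M\ge D\log_2(N/K)-1$. So the order $K\log N$ is necessary for naming a constant fraction of the idlers when $K\le N^{1-\Omega(1)}$.

For $q=0$, apply Theorem 2 with $\eta=\frac12(2N)^{-K}$ and take a union bound over $I$. This gives one matrix with $O(\varepsilon^{-2}K^2\log N)$ rows for which SeBa never errs. The factor $K^2$ cannot be avoided.

**Proposition 2.** *Let $q=0$. For all $c>0$ and $\varepsilon$, there is $\delta>0$ with the following property. Suppose $K\ge1/\delta$, and a fixed matrix has $M\le\delta^4K^2$ teams, each of size $g=cN/K\ge2/\delta^2$. Then some $F$ with $\varphi\ge1-e^{-c}-\varepsilon$ is admissible for several sets of size at most $K$ that have no common member.*

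Against such a matrix, a method that never errs can name nobody, although the failure rate is close to that of $K$ idlers who always shirk in random teams.

## Discussion on Relevance and Limitations

**Wider Relevance:** The theorems use only that a test with no defective is beyond the adversary's control. They therefore apply to any non-adaptive group testing problem with adversarial false negatives and independent false positives. They also quantify a cost of large teams. Without noise and for large $K$, Bernoulli($c/K$) teams leave a fraction $(1-e^{-c})^2$ of all tasks open to failures that cannot be attributed to anyone.

**Limitations of this model:** The requester must know $q$ and the bound $K$, and a loose bound raises the thresholds. The lower bounds do not cover adaptive designs. We do not determine the best dependence on $\varepsilon$, and the constants in Theorem 3 are too large for direct use. The Point algorithm is not efficient. Finally, we name idlers but do not certify workers, since an idler who never shirks leaves no evidence.

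## Conclusion

Idlers who know their teammates can spoil a constant fraction of tasks without being identifiable. For non-adaptive teams of prescribed sizes we determined this fraction, the number of idlers exposed above it, and the chance of a correct accusation below it. In each case a decoy strategy is optimal for the idlers, and $O(K\log N)$ random teams let the requester match it to within any fixed accuracy.

## Appendix

We use the standard Hoeffding and Chernoff bounds. If $Z$ is a sum of $M$ independent $[0,1]$-valued variables and $\mu=\mathbb EZ$, then:

- **(H)** $\mathbb P(Z\ge\mu+yM)$ and $\mathbb P(Z\le\mu-yM)$ are each at most $e^{-2My^2}$ for $y>0$;
- **(C1)** $\mathbb P(Z\le\mu-y)\le e^{-y^2/(2\mu)}$ for $y>0$;
- **(C2)** $\mathbb P(Z\ge y)\le2^{-y}$ for $y\ge6\mu$.

Since $\delta\mu+t/(2\delta)\ge\sqrt{2\mu t}$, (C1) gives, for $\delta,t>0$,
$$\mathbb P\bigl(Z\le(1-\delta)\mu-t/(2\delta)\bigr)\le e^{-t}.\tag{2}$$

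For $k<N$, the difference $\rho(k)-\rho(k+1)$ is the probability that a $\nu$-team misses $\{1,\dots,k\}$ and contains $N$. This is nonnegative and nonincreasing in $k$. Hence **$\rho$ is nonincreasing and convex**.

### Proof of Theorem 1

Choose a uniformly random pair of $K$-sets $I_1,I_2$ with $|I_1\cap I_2|=D$, independently of $X$ and $Q$. Put
$$F=Q\cup\{i:G_i\text{ meets both }I_1\text{ and }I_2\}.$$
A fixed team of size $g$ misses a uniform $k$-set with probability $\binom{N-k}g/\binom Ng$. The union $I_1\cup I_2$ is a uniform $(2K-D)$-set. Averaging over the rows and using inclusion–exclusion gives $\mathbb E\varphi=a(D)$. Fix a pair for which $\mathbb E\varphi\ge a(D)$.

The set $F$ is admissible for both $I_1$ and $I_2$, so the requester's observations have the same law in the two cases. Safety gives $\mathbb P(S\not\subseteq I_1)\le\eta$ and $\mathbb P(S\not\subseteq I_2)\le\eta$. Thus $S\subseteq I_1\cap I_2$ with probability at least $1-2\eta$.

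Finally, $0\le\varphi\le1$ and $\mathbb E\varphi\ge a(D)$ imply $\mathbb P(\varphi>a(D)-\varepsilon)\ge\varepsilon$. ∎

### Proof of Theorem 2

Fix a $K$-set $I^+\supseteq I$. For a nonempty $J\subseteq[N]\setminus I$ with $|J|=s\le K$, let
$$Z_J=\#\{i\notin Q:\ G_i\cap I=\emptyset,\ G_i\cap J\neq\emptyset\}.$$
By convexity of $\rho$,
$$\mathbb EZ_J=(1-q)M\bigl(\rho(|I|)-\rho(|I|+s)\bigr)\ge(1-q)M\bigl(\rho(K)-\rho(K+s)\bigr).$$

Consider three events, none of which depends on $F$.

- **E1:** $Z_J>\Psi(|J|)$ for every such $J$.
- **E2:** $\#\{i\notin Q:G_i\cap I^+=\emptyset\}\ge M\bigl((1-q)\rho(K)-\varepsilon/4\bigr)$.
- **E3:** $\#\{i:G_i\cap A=\emptyset\}\le M\bigl(\rho(|A|)+\varepsilon/4\bigr)$ for every $A\subseteq I$.

By (2) with $\delta=\varepsilon/4$ and $t=s\ell$, E1 fails with probability at most $\sum_{s\ge1}N^se^{-s\ell}\le\eta/3$. By (H), each of E2 and E3 fails with probability at most $2^Ke^{-M\varepsilon^2/8}\le2^Ke^{-K\ell}\le\eta/4$. Assume that all three hold, and let $F$ be any admissible set.

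*Part 1.* Suppose $J=S\setminus I$ has size $s\ge1$. Every team counted by $Z_J$ succeeds, misses $S\cap I$, and meets $S$. Therefore
$$W(S\cap I)-W(S)\ge Z_J>\Psi(s).$$
The function $\Psi$ is concave on $\{0,\dots,K\}$ and $\Psi(0)=0$, so
$$\Psi(s)\ge\Psi(K-|S|+s)-\Psi(K-|S|).$$
Since $|S\cap I|=|S|-s$, these inequalities show that $S\cap I$ has a strictly higher score than $S$. This is a contradiction, so $S\subseteq I$.

*Part 2.* Let $D=|S|$. Every team counted in E2 succeeds. Comparing the scores of $S$ and $I^+$, and using $2K\ell/\varepsilon\le\varepsilon M/4$, we obtain
$$\begin{aligned}W(S)&\ge W(I^+)+\Psi(K-D)\\&\ge M\Bigl[(1-q)\rho(K)+(1-q)\bigl(\rho(K)-\rho(2K-D)\bigr)-\tfrac{3\varepsilon}4\Bigr]\\&=M\bigl[1-a(D)-\tfrac{3\varepsilon}4\bigr].\end{aligned}\tag{3}$$
As $W(S)\le M-|F|$, Part 2 follows.

*Part 3.* By E3 and (3), the number of failed teams that miss $S$ is at most $M\bigl[\rho(D)-1+a(D)+\varepsilon\bigr]$. By convexity,
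$$a(D)-a(0)=(1-q)\bigl(\rho(2K-D)-\rho(2K)\bigr)\le\rho(0)-\rho(D)=1-\rho(D).$$
So this number is at most $M(a(0)+\varepsilon)$. ∎

### Proof of Theorem 3

Take $\gamma\le1/18$, small enough that $n\ge2$, and let $K_0=\lceil\kappa\rceil$. The parameters satisfy
$$\kappa\ge\gamma^{-4},\qquad \kappa/B\le\gamma^2,\qquad 2k\le3\kappa\le B/2 .$$

*Teams and cost.* Given the buckets chosen for a team, each participant belongs to it independently with probability $\pi b/B=c/K$. The numbers $B$, $k$ and $M'$ depend only on $c$ and $\gamma$. So there are $O(K\ell)$ tasks, and step 4 takes constant time per batch. Step 5 scans the members of the batches, whose expected total number is $R\pi N=O(N\ell)$.

*Good batches.* Let $U_t$ be the set of idlers in batch $t$, and let $I_t$ be the set of buckets they occupy. Every admissible $F$ restricts to a set that is admissible for $I_t$ in the bucket instance. Call batch $t$ *good* if $|U_t|\le k$ and the conclusions of Theorem 2 hold in that instance for all sets admissible for $I_t$. Otherwise call it *bad*.

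The mean and variance of $|U_t|$ are at most $\kappa$, so Chebyshev's inequality gives $\mathbb P(|U_t|>k)\le1/(\gamma^2\kappa)\le\gamma^2$. The set $I_t$ is independent of the bucket sets chosen in step 2 and of the noise. By Theorem 2, a batch is therefore bad with probability at most $2\gamma^2$. Whether it is bad depends neither on $F$ nor on where the workers are placed.

*No worker is named.* Call a worker *exposed* in batch $t$ if he joins it, and either the batch is bad or his bucket is in $I_t$. Whatever $F$ is, a worker in a marked bucket is exposed.

For a given worker, exposures are independent across batches. Each has probability at most $\pi(2\gamma^2+\kappa/B)\le\gamma\pi/6$. Also $\tau\ge\gamma^{-5}\ell\ge2\ell$. By (C2), the probability that some worker is exposed at least $\tau$ times is at most $N2^{-\tau}\le\eta/4$. Outside this event, $S\subseteq I$ for every admissible $F$.

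*Every set of idlers is spread evenly.* For $A\subseteq I$, put $\xi_t(A)=1$ if batch $t$ is bad, and otherwise put
$$\xi_t(A)=\min\Bigl\{1,\Bigl(\frac{|A\cap U_t|}{\kappa}-\frac{|A|}{K}\Bigr)_+\Bigr\}.$$
The variable $|A\cap U_t|/\kappa$ has mean $|A|/K$ and variance at most $1/\kappa$. Hence $\mathbb E\xi_t(A)\le2\gamma^2+\kappa^{-1/2}\le\gamma$. By (H), except with probability $2^Ke^{-2R\gamma^2}\le\eta/4$,
$$\frac1R\sum_t\xi_t(A)\le2\gamma\qquad\text{for all }A\subseteq I.\tag{4}$$

*The two curves agree.* From here on, the constants in $O(\cdot)$ depend only on $c$. For $y\ge0$, define
$$\Phi(y)=1-(1-q)\bigl(2e^{-c}-e^{-c(2-\min(y,1))}\bigr).$$
This function is nonnegative, nondecreasing and $c$-Lipschitz.

Let $\rho'$ and $a'$ be the functions $\rho$ and $a$ of the bucket instance. For $j\le2k$,
$$\rho'(j)=\prod_{i=0}^{j-1}\Bigl(1-\frac b{B-i}\Bigr).$$
There are at most $3cn$ factors. Each lies in $[0,1]$ and equals $e^{-1/n}+O(\gamma^2/n)$, because $i/B\le3\gamma^2$ and $1/n\le c\gamma^4$. Thus $\rho'(j)=e^{-cj/\kappa}+O(\gamma^2)$.

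Similarly, $\rho(j)=(1-c/K)^j=e^{-cj/K}+O(\gamma^4)$ for $j\le2K$. Since $k/\kappa=1+O(\gamma)$, we get
$$a'(d)=\Phi(d/\kappa)+O(\gamma),\qquad a(D)=\Phi(D/K)+O(\gamma)\tag{5}$$
for all $0\le d\le k$ and $0\le D\le K$.

*Enough idlers are named.* Assume that neither exceptional event occurs. Fix an admissible $F$, and let $D=|S|$. In batch $t$, let $\varphi_t$ be the failure rate, $d_t$ the number of marked buckets, and $z_t$ the number of members of $I\setminus S$ in marked buckets. By step 5,
$$\sum_tz_t\le K\tau=\gamma\kappa R.\tag{6}$$

In a good batch every marked bucket contains an idler, so $d_t\le|S\cap U_t|+z_t$. It follows that
$$\min(d_t/\kappa,1)\le D/K+\xi_t(S)+z_t/\kappa .$$
In a good batch we also have $\varphi_t\le a'(d_t)+\gamma$. In a bad batch, $\varphi_t\le1=\xi_t(S)$. By (5), in both cases
$$\varphi_t\le\Phi(D/K)+(1+c)\,\xi_t(S)+c\,z_t/\kappa+O(\gamma).$$
Average over $t$, and apply (4) with $A=S$, together with (5) and (6). This gives $\varphi\le a(D)+O(\gamma)$. Choosing $\gamma$ small in terms of $c$ and $\varepsilon$ completes the proof. ∎

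### Proof of Theorem 4

We need a counting lemma. Its proof is the branching argument of Erdős and Lovász (1975), and we claim no novelty for it.

Let $V$ be a finite ordered set. A *$t$-step rule* assigns to each sequence $(v_1,\dots,v_{i-1})$, with $1\le i\le t$, a set $A(v_1,\dots,v_{i-1})\subseteq V$. This set has at most $K$ elements, contains none of $v_1,\dots,v_{i-1}$, and may be empty. A set $G$ *passes* the rule if, for $i=1,\dots,t$ in turn, $G$ meets $A(v_1,\dots,v_{i-1})$, where $v_i$ is defined as the least element of this intersection.

Let $H_t(n,g)$ be the number of $g$-subsets of an $n$-set that meet each of $t$ given disjoint $K$-sets.

**Lemma 1.** *If $|V|=n\ge tK$, then at most $H_t(n,g)$ sets of size $g$ pass a given $t$-step rule. Hence, if $tK\le N$, a $\nu$-team passes with probability at most $h_t$.*

*Proof.* We use induction on $t$. The case $t=0$ is trivial. Let the first set of the rule be $\{u_1<\dots<u_s\}$, with $s\le K$.

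A passing set with $v_1=u_j$ has the form $\{u_j\}\cup G'$, where $G'$ is a $(g-1)$-subset of $V'=V\setminus\{u_1,\dots,u_j\}$. The later sets of the rule avoid $u_j$, so $G'$ passes the $(t-1)$-step rule $A(u_j,\cdot)\cap V'$. As $|V'|=n-j\ge(t-1)K$, the number of passing sets is at most
$$\sum_{j=1}^KH_{t-1}(n-j,g-1).$$
This sum equals $H_t(n,g)$: classify the sets counted by $H_t(n,g)$ by their least element in the first of the disjoint $K$-sets. ∎

*Part (a).* Choose disjoint $K$-sets $I_1,\dots,I_m$ uniformly at random. Let $F$ consist of $Q$ and the tasks whose teams meet all $m$ sets. As in Theorem 1, $\mathbb E\varphi=\beta_m$, so we may fix the sets with $\mathbb E\varphi\ge\beta_m$. The event $E=\{\varphi>\beta_m-\varepsilon\}$ then has probability at least $\varepsilon$.

The same $F$ is admissible for each $I_j$. So the joint law of $E$ and the chosen participant $v$ does not depend on which $I_j$ is the idler set. The sets are disjoint, hence $\mathbb P(v\in I_j\mid E)\le1/m$ for some $j$. Take $I=I_j$.

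*Part (b).* For $|A|\le K$, let $\mathcal V(A)=\{i\notin Q:G_i\cap A=\emptyset\}$. Let $P(A_1,\dots,A_L)$ be the probability that a $\nu$-team meets all of $A_1,\dots,A_L$. Consider two events, in which all sets have size at most $K$.

- **E4:** $\bigl||\mathcal V(A)|-(1-q)\rho(|A|)M\bigr|\le\zeta M$ for all $A$.
- **E5:** $\bigl|\bigcup_j\mathcal V(A_j)\bigr|\ge M\bigl[(1-q)(1-P(A_1,\dots,A_L))-\varepsilon/4\bigr]$ for all $A_1,\dots,A_L$.

There are at most $(2N)^K$ such sets. By (H), the probability that E4 or E5 fails is at most
$$2(2N)^Ke^{-2K\ell}+(2N)^{KL}e^{-2L^2K\ell}\le\eta .$$
Assume that both hold, and let $F$ be admissible for $I$.

Since $W(I)=|\mathcal V(I)|$, the set $I$ is plausible. For every $A$ we have $W(A)=|\mathcal V(A)\setminus F|$, because $Q\subseteq F$. So E4 gives $|\mathcal V(A)\cap F|\le2\zeta M$ whenever $A$ is plausible. Combining this with E5 and $2L\zeta=\varepsilon/2$, all plausible $A_1,\dots,A_L$ satisfy
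$$\varphi\le q+(1-q)P(A_1,\dots,A_L)+3\varepsilon/4.\tag{7}$$

Suppose $x(I)<1/m-\varepsilon$. Then the optimum in step 2 is below $1/m-\varepsilon$. By the minimax theorem, there is a distribution on plausible sets under which each participant is included with probability at most $1/m-\varepsilon$. Draw $L$ independent sets from it, arranged in $m+1$ groups of $T$.

These sets define an $(m+1)$-step rule. At step $i$, use the first set of group $i$ that avoids $v_1,\dots,v_{i-1}$. If there is none, use the empty set and say that the team is *blocked*. A team that meets all $L$ sets either passes or is blocked.

For fixed samples, a $\nu$-team passes with probability at most $h_{m+1}$, by Lemma 1.

For a fixed team, $v_1,\dots,v_{i-1}$ depend only on the earlier groups. A fresh sample avoids these at most $m$ participants with probability at least $1-m(1/m-\varepsilon)=m\varepsilon$. No team is blocked at step 1. So the team is blocked with probability at most $me^{-m\varepsilon T}\le\varepsilon/4$.

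The expectation of $P(A_1,\dots,A_L)$ over the samples is therefore at most $h_{m+1}+\varepsilon/4$. Applying (7) to samples that satisfy this bound gives $\varphi\le\beta_{m+1}+\varepsilon$. This proves (b). ∎

### Proof of Proposition 1

Choose $\lfloor\varepsilon K/4\rfloor$ workers as decoys, and put $\theta=e-2-e\varepsilon\in(0,1)$. The idlers fail:

- every team with exactly one idler;
- every team with both an idler and a decoy;
- each remaining team with exactly two idlers, independently with probability $\theta$.

As $K\to\infty$, the number of idlers in a team tends in law to Poisson(1). The same is true of the number of other idlers in a team that contains a given idler. A team contains a decoy with probability at most $\varepsilon/4$. Hence, up to $o(1)$ terms:

- a team fails with probability at least $e^{-1}(1+\theta/2)=\frac12-\frac\varepsilon2$;
- a team containing a given idler fails with probability at most $e^{-1}(1+\theta)+\frac\varepsilon4=1-\frac1e-\frac{3\varepsilon}4$;
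- a team containing a given decoy fails with probability $1-\frac1e$.

The score of $j$, divided by $1+\psi$, is $\sum_iX_{ij}\bigl(\frac1{1+\psi}-Y_i\bigr)$. Its terms are independent, lie in $[-1,1]$, and have variance at most $1/K$. For large $K$, its mean for an idler exceeds its mean for a decoy by at least $\varepsilon M/(2K)$.

By Bernstein's inequality, this sum deviates from its mean by $\varepsilon M/(4K)$ or more with probability at most $2e^{-\Omega(\varepsilon^2M/K)}$. Take a union bound over the participants, and apply (H) to $\varphi$. With probability at least $1-\eta$, every decoy scores strictly below every idler and $\varphi\ge\frac12-\varepsilon$. ∎

### Proof of Proposition 2

Let $d=\lfloor\delta K\rfloor$, so that $d\ge\delta K/2$. At most $Mg/(\delta K)\le\delta^3Kg$ participants belong to more than $d$ teams. Enlarge the set of these participants to a set $H$ of size $\lceil\delta^3Kg\rceil$. For small $\delta$,
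$$2d\le|H|\le2\delta^3Kg\le N/2 .$$

Choose uniformly a $(K-2d)$-set $A_0$ outside $H$, and disjoint $d$-sets $A_1,A_2$ inside $H$. Let $F$ consist of the tasks whose teams meet $A_0$, or meet both $A_1$ and $A_2$.

A team with at least $\delta g$ members in $H$ misses $A_1$ or $A_2$ with probability at most $2e^{-\delta gd/|H|}\le2e^{-1/(4\delta)}$. Any other team misses $A_0$ with probability at most $e^{-c(1-\delta)(1-2\delta)}$. For small $\delta$, some choice of the three sets therefore has $\varphi\ge1-e^{-c}-\varepsilon$.

This $F$ is admissible for $A_0\cup A_1$ and for $A_0\cup A_2$, whose intersection is $A_0$. Each $v\in A_0$ belongs to at most $d$ teams. In $A_0\cup A_1$, replace $v$ by one teammate from each of those teams. The resulting set has size at most $K$ and omits $v$, and $F$ is admissible for it. No participant belongs to all of these sets. ∎
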